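\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\bh}{\mathbf h}
\newcommand{\bk}{\mathbf k}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\inter}{int}

\title{\textbf{On the Value of Random Conic Games:\\
a Third-Moment Bias in the Critical Window}}
\author{Claude}
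\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the limit law of the value of a zero-sum game whose strategy sets are bases of two convex cones, in dimensions of order $n$, and whose payoff matrix has i.i.d.\ standardized entries with all moments finite. The sign of this value decides which of two dual conic programs is strictly feasible for all right-hand sides. We work in the critical window, where the statistical dimensions of the cones differ by $O(\sqrt n)$. We assume that the mean Gaussian projection onto each cone has bounded coordinates and a component of order $\sqrt n$ along the normal of the base. The law of the entries may be asymmetric and discrete. The value is asymptotically normal. Its variance is universal, but its mean is shifted, on the scale of the fluctuations, by the third moment $\gamma$ of the entries times an explicit function of the two cones. In particular, the value $v_n$ of the $n\times n$ matrix game satisfies $nv_n\Rightarrow\mathcal N(-2\gamma/3,\pi^2/4)$, and the threshold for Slater's condition is not universal within its own window.
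\end{abstract}

\section{Introduction}

Let $A$ be an $n\times n$ matrix with i.i.d.\ entries of mean zero and variance one, let $\Delta^n$ be the standard simplex, and let
\[
v_n=\max_{x\in\Delta^n}\min_{y\in\Delta^n}y^\top Ax
\]
be the value of the corresponding zero-sum game \cite{vN}. The players have equally many pure strategies and every payoff is zero on average, so one may expect that neither player is favoured. For symmetric laws this is true, and Zhou \cite{Zhou} has recently shown that $nv_n\Rightarrow\mathcal N(0,\pi^2/4)$ in that case. It is false in general. We prove that if the entries have all moments finite and third moment $\gamma$, then
\begin{equation}\label{eq:matrix}
nv_n\ \Rightarrow\ \mathcal N\Bigl(-\frac{2\gamma}{3},\ \frac{\pi^2}{4}\Bigr).
\end{equation}
With centered exponential payoffs, for instance, the maximizer is ahead with limiting probability about $0.198$.

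We obtain \eqref{eq:matrix} in the conic framework of Dimou \cite{Dimou}. There the simplices are replaced by bases $S,T$ of closed convex cones $C,K$, and the game with value $v=\max_{x\in S}\min_{y\in T}\ip y{Ax}$ is tied to the programs
\[
(P)\quad\inf\{\ip cx: Ax-b\in K^*,\ x\in C\},\qquad
(D)\quad\sup\{\ip yb: c-A^\top y\in C^*,\ y\in K\}.
\]
By \cite[Section 4]{Dimou}, $(P)$ is strictly feasible for every $b$ when $v>0$, and $(D)$ is strictly feasible for every $c$ when $v<0$. A feasible pair can have a duality gap only when $v=0$. One number thus governs the duality theory of all programs with operator $A$, which raises the question: \emph{How is this number distributed for a typical $A$, and which of the two programs does it favour?}

\subsection{Contributions}

Theorem \ref{th:main} answers the question in the critical window, where the statistical dimensions $\delta_C,\delta_K$ of the cones differ by $O(\sqrt n)$. Under the hypotheses listed in the abstract, which are (R1)--(R4) of Section \ref{sec:main},
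\begin{equation}\label{eq:informal}
\kappa_C\kappa_K\,v\ \approx\ \mathcal N\Bigl(\sqrt{\delta_C}-\sqrt{\delta_K}+\gamma B(C,K),\ \ \frac{\tau_C^2}{4\delta_C}+\frac{\tau_K^2}{4\delta_K}\Bigr).
\end{equation}
Here $\kappa_C,\kappa_K$ depend on the chosen bases, $\tau_C^2,\tau_K^2$ are the variances of the conic intrinsic volumes, and $B(C,K)$ is built from three Gaussian moments of each cone. The cones need not be polyhedral, self-dual or products. Corollary \ref{cor:slater} gives the limiting probabilities of the two alternatives, and shows that the exceptional case $v=0$ has vanishing probability, even for discrete data.

The main difficulty is precision. In our normalization a generic change of the game moves $v$ by order $\sqrt n$, whereas \eqref{eq:informal} concerns terms of order one. The bias comes from the third derivatives of $v$ in the entries of $A$, and $v$ is not even continuously differentiable. A regularization that is weak enough to be harmless gives no useful bound on these derivatives.

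We use instead an exact property of games on bases (Lemma \ref{lem:trade}). A change of one payoff entry can be cancelled by a shift of its column along the normal of $T$ and a shift of its row along the normal of $S$, without moving the equilibrium. If $A$ has a small Gaussian component, these shifts become a change of variables in a Gaussian integral. The averaged third derivative then reduces to a few empirical moments of the optimal strategies. These moments are needed only to leading order, where comparison methods apply.

\subsection{The importance of the bias}

A guiding principle for random convex programs is that their phase transitions do not depend on the law of the data \cite{DT,OT}. Formula \eqref{eq:informal} shows where this principle stops for conic feasibility. The width and shape of the transition are universal. Its center moves by a fixed fraction of the width when $\gamma B(C,K)$ stays away from zero, and no moment beyond the third has any effect. Moreover, the move cannot be read from the intrinsic volumes, since replacing $K$ by $-K$ preserves them and reverses the sign of $B$. The basic example of $0$--$1$ data with density $p\ne1/2$ is already biased.

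\subsection{Related work}

Cover \cite{Cover} computed $\Prob(v>0)$ for matrix games with continuous symmetric entries. Faris and Maier \cite{FM} observed the scale $1/n$ numerically, and Jonasson \cite{Jon} stated it as a conjecture. Cosson and Massouli\'e \cite{CM} proved it for Gaussian entries by Gordon's inequality. The closest work is that of Zhou \cite{Zhou}, who obtained the joint Gaussian limit of the value and the support sizes of square matrix games, for every symmetric law of finite variance. The symmetric case of \eqref{eq:matrix} is therefore known, under weaker moment assumptions than ours. We remove the symmetry, identify the resulting bias, and treat general cones.

For Gaussian data, conic phase transitions are located by statistical dimensions \cite{ALMT,HR}. Goldstein, Nourdin and Peccati \cite{GNP} showed that the transition for a cone and a uniformly random subspace has a Gaussian profile. Oymak and Tropp \cite{OT} and Han and Shen \cite{HS} proved universality to leading order, at a precision coarser than the window studied here.

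Section \ref{sec:gauss} adapts known techniques. Gaussian projections are inserted into Gordon's inequality as in \cite{CM,HR}, optimizers are localized as in \cite{TOH}, and Lindeberg's method is applied to a smoothed max--min as in \cite{Cha,OT,HS}. Gaussian interpolation combined with a cumulant expansion is standard for random matrices \cite{LP}. The new step is the argument of Section \ref{sec:trade}, which makes such an expansion possible for a game value.

\subsection{Structure of the paper}

Section \ref{sec:prelim} fixes notation, and Section \ref{sec:main} states the limit law. Section \ref{sec:gauss} treats Gaussian payoffs and the empirical moments of optimal strategies. Section \ref{sec:trade} develops the expansion, and Section \ref{sec:proof} completes the proof. Examples and open questions follow.

\section{Preliminaries and notation}\label{sec:prelim}

We write $|\cdot|$, $|\cdot|_\infty$ and $\|\cdot\|$ for the Euclidean, maximum and operator norms, and $\Phi$ for the standard normal distribution function.

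\subsection{Games on bases of convex cones}

Let $C\subseteq\R^m$ and $K\subseteq\R^n$ be non-zero closed convex cones, and let $\alpha\in\inter C^*$ and $\beta\in\inter K^*$ be unit vectors. The strategy sets are the compact bases
\[
S=\{x\in C:\ip\alpha x=1\},\qquad T=\{y\in K:\ip\beta y=1\}.
\]
For an $n\times m$ matrix $N$ and non-empty compact convex sets $\cS\subseteq S$, $\cT\subseteq T$, put
\[
\val(N;\cS,\cT)=\max_{x\in\cS}\min_{y\in\cT}\ip y{Nx}=\min_{y\in\cT}\max_{x\in\cS}\ip y{Nx}.
\]
Adding $s\beta\alpha^\top$ to $N$ adds $s$ to every payoff, so it adds $s$ to the value and preserves the equilibria (cf.\ \cite[Lemma 3.6]{Dimou}). By \emph{exchanging the players} we mean swapping $(C,\alpha)$ with $(K,\beta)$ and replacing $N$ by $-N^\top$. This negates the value.

\subsection{Gaussian parameters of a cone}

Let $\Pi_C$ be the Euclidean projection onto $C$. It is $1$-Lipschitz, and
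\begin{equation}\label{eq:proj}
\ip g{\Pi_Cg}=|\Pi_Cg|^2,\qquad \ip gx\le\ip{\Pi_Cg}x\quad\text{for all }x\in C.
\end{equation}
For a standard Gaussian vector $g$, define
\[
\delta_C=\E|\Pi_Cg|^2,\qquad \tau_C^2=\Var|\Pi_Cg|^2-2\delta_C,\qquad z_C=\E\,\Pi_Cg,\qquad \kappa_C=\ip\alpha{z_C}/\sqrt{\delta_C}.
\]
The \emph{statistical dimension} $\delta_C$ and the number $\tau_C^2$ are the mean and variance of the intrinsic volumes of $C$ \cite{MT}. The Gaussian Poincar\'e inequality gives $\tau_C^2\le2\delta_C$. We also need
\[
P_C=\sum_i\E\,(\Pi_Cg)_i^3,\qquad Q_C=\sum_i\E\,(\Pi_Cg)_i^2\,g_i,\qquad R_C=\sum_i\E\,(\Pi_Cg)_i\,(g_i^2-1).
\]
The parameters of $(K,\beta)$ are defined in the same way. The \emph{bias} of the pair of cones is
\begin{equation}\label{eq:B}
B=B(C,K)=\frac{P_CR_K+R_CP_K-\frac32\,Q_CQ_K}{6\,\delta_C\,\delta_K}.
\end{equation}

\subsection{Probabilistic tools}

Besides Gaussian concentration and the bounded differences inequality, we use two published results.

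\begin{proposition}[Gordon \cite{Gor}; see \cite{TOH} for this form]\label{prop:gordon}
Let $\cX\subset\R^m$, $\cY\subset\R^n$ be compact and let $\psi$ be continuous. Let $G\in\R^{n\times m}$, $g\in\R^m$, $f\in\R^n$, $g_1\in\R$ have independent standard normal entries. For every $s\in\R$,
\begin{multline*}
\Prob\Bigl(\max_{x\in\cX}\min_{y\in\cY}\bigl[\ip y{Gx}+g_1|x||y|+\psi(x,y)\bigr]\ge s\Bigr)\\
\le\Prob\Bigl(\max_{x\in\cX}\min_{y\in\cY}\bigl[|y|\ip gx-|x|\ip fy+\psi(x,y)\bigr]\ge s\Bigr).
\end{multline*}
\end{proposition}

\begin{proposition}[Goldstein, Nourdin and Peccati \cite{GNP}]\label{prop:gnp}
Along any sequence of closed convex cones with $\delta_C\to\infty$, one has $(|\Pi_Cg|^2-\delta_C)/(2\delta_C+\tau_C^2)^{1/2}\Rightarrow\mathcal N(0,1)$.
\end{proposition}

Throughout, $n$ is large. Positive constants $c,c'$, and those implied by $\lesssim$ and $O(\cdot)$, depend only on the law of the entries and on the constant $M$ below. We write $F\prec F'$, or $F=O_\prec(F')$, if $|F|\le n^{o(1)}F'$, with the same uniformity. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-r})$ for every fixed $r$.

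\section{The limit law of the game value}\label{sec:main}

We consider a sequence of games, indexed by $n\to\infty$, with the following properties for some constant $M$.
\begin{description}
\item[(R1)] The entries $a_{ji}$ of $A\in\R^{n\times m}$ are i.i.d.\ with a fixed law of mean $0$, variance $1$, third moment $\gamma$, and all moments finite.
\item[(R2)] $n/M\le m\le Mn$ and $|\delta_C-\delta_K|\le M\sqrt n$.
\item[(R3)] $\ip\alpha{z_C}\ge\sqrt n/M$ and $\ip\beta{z_K}\ge\sqrt n/M$.
\item[(R4)] $|z_C|_\infty\le M$ and $|z_K|_\infty\le M$.
\end{description}
By (R2) and (R3), $\delta_C,\delta_K$ have order $n$ and $\kappa_C,\kappa_K$ have order one. Each coordinate of $\Pi_Cg$ is a $1$-Lipschitz function of $g$, with bounded mean by (R4). Hence $P_C,Q_C,R_C=O(n)$, and $B=O(1)$.

\begin{theorem}[Limit law for conic games]\label{th:main}
Assume (R1)--(R4). Let $v=\val(A;S,T)$ and
\[
\mu=\sqrt{\delta_C}-\sqrt{\delta_K}+\gamma B(C,K),\qquad \sigma^2=\frac{\tau_C^2}{4\delta_C}+\frac{\tau_K^2}{4\delta_K}.
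\]
Then $\sigma$ is bounded away from zero for large $n$, and
\[
\sup_{s\in\R}\Bigl|\Prob(\kappa_C\kappa_K\,v\le s)-\Phi\Bigl(\frac{s-\mu}\sigma\Bigr)\Bigr|\longrightarrow0.
\]
\end{theorem}

As in \cite{Dimou}, $(P)$ is called strictly feasible if $Ax-b\in\inter K^*$ for some $x\in C$, and similarly for $(D)$.

\begin{corollary}\label{cor:slater}
Assume (R1)--(R4). With probability $\Phi(\mu/\sigma)+o(1)$, the program $(P)$ is strictly feasible for all $b$. With probability $\Phi(-\mu/\sigma)+o(1)$, the program $(D)$ is strictly feasible for all $c$. With probability $1-o(1)$, no choice of $(b,c)$ gives a feasible pair with a duality gap.
\end{corollary}

\begin{proof}
We have $v>0$ if and only if $Ax\in\inter K^*$ for some $x\in C$. This is strict feasibility for $b=0$, and scaling $x$ gives it for all $b$. The case $v<0$ is symmetric. Finally, $\Prob(v=0)\to0$ by the theorem, and $v\ne0$ excludes a gap by \cite[Theorem 4.1(i)]{Dimou}.
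\end{proof}

The proof of the theorem needs three preparations.

\paragraph{Bounded entries.} We may assume that $|a_{ji}|\prec1$. Indeed, using extra randomness if necessary, take for each entry an event of probability $n^{-10}$ on which its absolute value is largest. On that event replace the entry by its conditional mean plus or minus its conditional standard deviation, with equal probabilities. Since all moments are finite, Markov's and H\"older's inequalities bound the new entry by $n^{o(1)}$. The first two moments are unchanged, the third changes by $o(1)$, and the matrix is unchanged with probability $1-o(1)$. We keep the symbols $A$ and $\gamma$. By Hoeffding's inequality and a net argument, $\|A\|\prec\sqrt n$ w.o.p.\ and in expectation.

\paragraph{Restricted strategies.} Put $\Lambda=(\log n)^6$, $d_r=\Lambda(r/n)^{3/14}$ and
\begin{equation}\label{eq:Sprime}
S'=\Bigl\{x\in S:\ \sum_{i\in J}|x_i|\le\sqrt{|J|}\;d_{|J|}\ \text{ for every index set }J\Bigr\}.
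\end{equation}
Define $T'\subseteq T$ likewise, and let $v'(N)=\val(N;S',T')$. For $x\in S'$, the $r$-th largest of the numbers $\sqrt n|x_i|$ is at most $\Lambda(n/r)^{2/7}$. Therefore
\begin{equation}\label{eq:lq}
\frac1n\sum_i|\sqrt n\,x_i|^q\lesssim\Lambda^q\quad(1\le q\le17/5),\qquad\text{and in particular }|x|\lesssim\Lambda.
\end{equation}
Any $x\in S$ with $|x|_\infty\lesssim n^{-1/2}\log n$ satisfies \eqref{eq:Sprime} even with the right-hand sides halved. One such point is $z_C/\ip\alpha{z_C}$, so $S'$ is non-empty.

\paragraph{Interpolation.} Let $G$ be a standard Gaussian matrix and $g_0$ a standard normal variable, independent of each other and of $A$. Put
\[
G_\perp=(I-\beta\beta^\top)G(I-\alpha\alpha^\top),\qquad \bh=G^\top\beta,\qquad \bk=-(I-\beta\beta^\top)G\alpha-g_0\beta.
\]
Then $G_\perp,\bh,\bk$ are independent, and $\bh=(h_i)$, $\bk=(k_j)$ are standard Gaussian vectors. For $t\in[0,1]$ let $A_t=\sqrt{1-t}\,A+\sqrt t\,G$ and
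\begin{equation}\label{eq:Nt}
N_t=A_t+\sqrt t\,g_0\,\beta\alpha^\top=\sqrt{1-t}\,A+\sqrt t\,\bigl(G_\perp+\beta\bh^\top-\bk\alpha^\top\bigr).
\end{equation}
Exchanging the players preserves the form of the last expression and swaps $\bh$ with $\bk$. We use the same normalizing parameter $n$ for both players.

\section{Gaussian payoffs describe the optimal strategies}\label{sec:gauss}

\subsection{The value of the Gaussian game}

\begin{proposition}\label{prop:gauss}
W.o.p.\ $v'(G)\prec1$. Moreover $\sigma\gtrsim1$, and for each fixed $\omega\in\R$,
\[
\E\,e^{\ii\omega\kappa_C\kappa_Kv'(G)}=\exp\Bigl(\ii\omega\bigl(\sqrt{\delta_C}-\sqrt{\delta_K}\bigr)-\tfrac12\omega^2\sigma^2\Bigr)+o(1).
\]
\end{proposition}

We first estimate the right-hand side of Gordon's inequality.

\begin{lemma}\label{lem:key}
Let $g\in\R^m$, $f\in\R^n$ be standard Gaussian vectors, and put
\[
\bar x=\frac{\Pi_Cg}{\ip\alpha{\Pi_Cg}},\qquad \bar y=\frac{\Pi_Kf}{\ip\beta{\Pi_Kf}},\qquad \Delta=|\Pi_Cg|-|\Pi_Kf|.
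\]
W.o.p.\ the numbers $|\bar x|_\infty$, $|\bar y|_\infty$, $|\bar x|-1/\kappa_C$, $|\bar y|-1/\kappa_K$ and $\Delta/\sqrt n$ are $O(n^{-1/2}\log n)$, and every $x\in S$ satisfies
\begin{equation}\label{eq:key}
|\bar y|\ip gx-|x|\ip f{\bar y}\le|x||\bar y|\,\Delta-c\sqrt n\,\frac{d^2}{1+d},\qquad d=|x-\bar x|.
\end{equation}
\end{lemma}

\begin{proof}
The norm of $\Pi_Cg$, its coordinates and $\ip\alpha{\Pi_Cg}$ are $1$-Lipschitz in $g$, and $\delta_C-1\le(\E|\Pi_Cg|)^2\le\delta_C$. Gaussian concentration and (R2)--(R4) give the first assertions. Let $u=x/|x|-\bar x/|\bar x|$. By \eqref{eq:proj},
\[
\ip f{\bar y}=|\bar y|\,|\Pi_Kf|,\qquad \ip gx\le|x|\,|\Pi_Cg|\,(1-|u|^2/2).
\]
Since $\ip\alpha x=\ip\alpha{\bar x}=1$, we have $x-\bar x=|x|(u-\ip\alpha u\bar x)$, so $d\lesssim|x||u|$. Hence $|x||u|^2\gtrsim d^2/|x|\gtrsim d^2/(1+d)$. Now use $|\Pi_Cg|\gtrsim\sqrt n$ and $|\bar y|\ge1$.
\end{proof}

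\begin{proof}[Proof of Proposition \ref{prop:gauss}]
Let $\cY=\{y\in T':\bigl||y|-1/\kappa_K\bigr|\le\Lambda/\sqrt n\}$ and $\psi(x)=\Lambda\bigl||x|-1/\kappa_C\bigr|$. W.o.p.\ $\bar y\in\cY$. If $|g_1|\le\log n$, then
\[
v'(G)+\frac{g_1}{\kappa_C\kappa_K}\le\max_{x\in S'}\min_{y\in\cY}\bigl[\ip y{Gx}+g_1|x||y|+\psi(x)\bigr]+O_\prec(n^{-1/2}).
\]
Apply Proposition \ref{prop:gordon} and take $y=\bar y$ on its right-hand side. By Lemma \ref{lem:key}, the expression there is w.o.p.\ at most
\[
\frac\Delta{\kappa_C\kappa_K}+\max_{0\le d\lesssim\Lambda}\Bigl[O_\prec(d+n^{-1/2})-c\sqrt n\,\frac{d^2}{1+d}\Bigr]\le\frac\Delta{\kappa_C\kappa_K}+O_\prec(n^{-1/2}).
\]
Thus, for all $s$ and up to an error smaller than every power of $1/n$,
\[
\Prob\bigl(\kappa_C\kappa_Kv'(G)+g_1\ge s+n^{-1/3}\bigr)\le\Prob(\Delta\ge s).
\]
Exchanging the players gives the matching bound for the lower tail. Hence $v'(G)\prec1$ w.o.p., and the L\'evy distance between $\kappa_C\kappa_Kv'(G)+g_1$ and $\Delta$ tends to zero.

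In probability, $|\Pi_Cg|=\sqrt{\delta_C}+(|\Pi_Cg|^2-\delta_C)/(2\sqrt{\delta_C})+o(1)$. By Proposition \ref{prop:gnp}, $\Delta$ is therefore asymptotically normal with the bounded parameters $\sqrt{\delta_C}-\sqrt{\delta_K}$ and $1+\sigma^2$. Divide its characteristic function by that of the independent variable $g_1$ to get the stated formula.

Finally, $v'(G)$ is the sum of the standard normal variable $s=\ip\beta{G\alpha}$ and the independent variable $v'(G-s\beta\alpha^\top)$. Taking absolute values at $\omega=1$ gives $\sigma^2\ge\kappa_C^2\kappa_K^2-o(1)$.
\end{proof}

\subsection{Empirical moments of the optimal strategies}

Let $H_0=1$, $H_1(s)=s$ and $H_2(s)=s^2-1$. For $(p,q)\in\{(2,0),(3,0),(1,1),(2,1),(1,2)\}$ define
\[
Z_{pq}(x)=\frac1n\sum_i(\sqrt n\,x_i)^pH_q(h_i),\qquad
\bar Z_{pq}=\Bigl(\frac{\sqrt n}{\kappa_C\sqrt{\delta_C}}\Bigr)^{p}\frac{(\kappa_K\sqrt t)^q}{n}\sum_i\E\,(\Pi_Cg)_i^pH_q(g_i).
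\]
Note that $|\bar Z_{pq}|\lesssim t^{q/2}$ and $\bar Z_{20}=\kappa_C^{-2}$. Let $Z'_{pq}(y)$ and $\bar Z'_{pq}$ be the same quantities with the players exchanged. Put $c_0=1/600$.

\begin{proposition}\label{prop:stat}
For each $t\in[0,1]$, the following holds w.o.p., uniformly in $t$. Every $x\in S'$ with $\min_{y\in T'}\ip y{N_tx}\ge v'(N_t)-1$ satisfies $|Z_{pq}(x)-\bar Z_{pq}|<n^{-c_0}$ for all five pairs $(p,q)$. The same is true with the players exchanged.
\end{proposition}

For this we need a coarse comparison that does not require convexity.

\begin{lemma}\label{lem:coarse}
Fix a non-empty compact $\cX\subseteq S'$, a matrix $N$ with $\|N\|\le n^2$, and $\theta\in[0,1]$. Let $F(A)=\max_{x\in\cX}\min_{y\in T'}\ip y{(\theta A+N)x}$. If $G'$ is a standard Gaussian matrix, then w.o.p.\ $F(A)-F(G')\prec n^{7/15}$.
\end{lemma}

\begin{proof}
Let $\ell=n^{1/15}$, and let $x^\ell$ be $x$ with its coordinates clipped at $\pm\ell/\sqrt n$. By \eqref{eq:lq} with $q=3$, $|x-x^\ell|\prec\ell^{-1/2}$, and likewise for $y$. Define $F^\ell$ as $F$, but with payoff $u(x,y)=\theta\ip{y^\ell}{Ax^\ell}+\ip y{Nx}$. W.o.p.\ $F-F^\ell\prec\sqrt{n/\ell}=n^{7/15}$ at both $A$ and $G'$. The function $F^\ell$ is $(\ell^2/n)$-Lipschitz in each entry. So for both matrices it is w.o.p.\ within $O_\prec(\ell^2)$ of its mean.

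To compare the means, restrict $x,y$ to $n^{-3}$-nets of cardinality $e^{O(n\log n)}$ and replace $F^\ell$ by
\[
\frac1L\log\sum_x\Bigl(\sum_ye^{-Lu(x,y)}\Bigr)^{-1},\qquad L=n^{8/15}.
\]
This changes the means by $O_\prec(n/L)$. The third derivative of the new function in any entry is $O(L^2\ell^6/n^3)$. Replacing the entries one at a time and using Taylor's formula, its two means differ by $O_\prec(L^2\ell^6/n)$. Both errors are $O_\prec(n^{7/15})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stat}]
Let $\cX(\bh)$ be the compact set of $x\in S'$ that violate one of the five inequalities. If it is empty there is nothing to prove. Let $G'$ be an independent standard Gaussian matrix and $G''=\sqrt{1-t}\,G'+\sqrt t\,G$. We claim that w.o.p.
\begin{equation}\label{eq:bad}
\max_{x\in\cX(\bh)}\min_{y\in T'}\ip y{G''x}\le-c\,n^{12/25}.
\end{equation}
Given this, apply Lemma \ref{lem:coarse} conditionally on $(G,g_0)$, once to $\cX(\bh)$ and once to $S'$. Since $v'(G'')\prec1$ and $12/25>7/15$, no point of $\cX(\bh)$ guarantees $v'(N_t)-1$, as required.

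To prove \eqref{eq:bad}, write $\ip y{G''x}=\ip{\bh_*}x+\ip{y-\beta}{G''x}$ with $\bh_*=G''^\top\beta$. Since $y-\beta\perp\beta$, the second term is independent of $(\bh,\bh_*)$. Condition on these vectors and apply Proposition \ref{prop:gordon} to $\cX(\bh)$ and $T'-\beta$. The term with $g_1$ is $O_\prec(1)$ w.o.p. Taking $y=\bar y$, it remains to bound, for $x\in\cX(\bh)$,
\[
\ip{\bh_*}x+|\bar y-\beta|\ip gx-|x|\ip f{\bar y-\beta}=|\bar y|\ip{g'}x-|x|\ip f{\bar y}+O_\prec(1),
\]
where $g'=(\bh_*+|\bar y-\beta|g)/|\bar y|$. We have $|\bar y|^2=1+|\bar y-\beta|^2$. So, given $f$, the vector $g'$ is standard Gaussian, and its coordinatewise correlation with $\bh$ is $\varrho=\sqrt t/|\bar y|$. W.o.p.\ $\varrho=\kappa_K\sqrt t+O_\prec(n^{-1/2})$. Let $\bar x$ be formed from $g'$. By \eqref{eq:key}, it suffices to show that w.o.p.\ $\bar x$ is at distance at least $n^{-1/100}$ from $\cX(\bh)$.

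Given $f$, the sum $\sum_i(\Pi_Cg')_i^pH_q(h_i)$ has mean $\varrho^q\sum_i\E(\Pi_Cg)_i^pH_q(g_i)$. Clipping $(\Pi_Cg')_i$ and $h_i$ at $\pm\log n$ changes the mean by $o(1)$ and w.o.p.\ does not change the sum. It also makes the sum $O_\prec(\sqrt n)$-Lipschitz. Hence w.o.p.\ $Z_{pq}(\bar x)=\bar Z_{pq}+O_\prec(n^{-1/2})$.

Now let $x\in S'$ and $|x-\bar x|\le n^{-1/100}$. For $p\le2$, Cauchy--Schwarz gives $Z_{pq}(x)-Z_{pq}(\bar x)\prec n^{-1/100}$. For $p=3$, interpolate the $\ell^3$ norm between $\ell^2$ and $\ell^{17/5}$ and use \eqref{eq:lq}. The difference is then $O_\prec(|x-\bar x|^{4/21})=O_\prec(n^{-1/525})$. Thus $x\notin\cX(\bh)$.
\end{proof}

\section{An entry can be traded for a row and a column}\label{sec:trade}

Fix non-empty compact convex sets $\cS\subseteq S'$ and $\cT\subseteq T'$. All estimates of this section are uniform in these sets. With $\eta=n^{-10}$, let
\[
w(N)=\max_{x\in\cS}\min_{y\in\cT}\Bigl[\ip y{Nx}-\frac\eta2|x|^2+\frac\eta2|y|^2\Bigr]=\val(N;\cS,\cT)+O_\prec(\eta).
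\]
The saddle point $(x,y)$ is unique. It is characterized by
\begin{equation}\label{eq:VI}
\ip{N^\top y-\eta x}{x'-x}\le0\le\ip{Nx+\eta y}{y'-y}\qquad\text{for all }x'\in\cS,\ y'\in\cT,
\end{equation}
and $\nabla w(N)=yx^\top$. Adding \eqref{eq:VI} for two matrices $N$ and $N+E$, with saddle points $(x,y)$ and $(x',y')$, gives
\begin{equation}\label{eq:mono}
\eta\bigl(|x'-x|^2+|y'-y|^2\bigr)\le\ip{E^\top y}{x'-x}-\ip{Ex}{y'-y}.
\end{equation}
So the saddle point is $O_\prec(1/\eta)$-Lipschitz in $N$.

We evaluate these objects at $N_t$, for $0<t<1$. For a pair of indices $(i,j)$, which we suppress, write
\[
\xi=\sqrt n\,x_i,\quad \zeta=\sqrt n\,y_j,\quad h=h_i,\quad k=k_j,\quad X=1+|\xi|+|h|,\quad Y=1+|\zeta|+|k|.
\]
Subscripts $h$ and $k$ denote partial derivatives in the last expression of \eqref{eq:Nt}. They exist almost everywhere. We have $w_h=\sqrt{t/n}\,\xi$ and $w_k=-\sqrt{t/n}\,\zeta$. Symmetry of the second derivatives, and \eqref{eq:mono} with $E$ a multiple of $\beta e_i^\top$ or of $e_j\alpha^\top$, yield
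\begin{equation}\label{eq:signs}
\zeta_h=-\xi_k,\qquad \xi_h\ge0,\qquad \zeta_k\ge0,\qquad \cD:=\xi_h\zeta_k-\xi_k\zeta_h\ge\xi_k^2.
\end{equation}
Let $\lambda\in\mathbb C$ with $|\lambda|\le\sqrt n$, and put $\chi=\lambda\sqrt{t/n}$, so that $|\chi|\le1$. Write
\[
\E_\lambda[F]=\E\bigl[e^{\lambda w(N_t)}F\bigr],\qquad U=h\zeta-k\xi-\chi\xi\zeta,\qquad W=\xi^2+\zeta^2.
\]
Let $\varphi(t)=\E\,e^{\lambda w(A_t)}$. Since $w(N_t)=w(A_t)+\sqrt t\,g_0$, we have $\E_\lambda[1]=e^{\lambda^2t/2}\varphi(t)$.

\begin{proposition}\label{prop:ode}
Let $\cE=n^{-2}\sum_{i,j}\E_\lambda\bigl[\xi\zeta(U^2-W+4\xi_kU+2\cD)\bigr]$. Then $\cE\prec\E_{\operatorname{Re}\lambda}[1]$, and
\[
e^{\lambda^2t/2}\varphi'(t)=-\frac{\lambda\gamma\sqrt{1-t}}{4t}\,\cE+O_\prec\Bigl(\frac{|\lambda|\,\E_{\operatorname{Re}\lambda}[1]}{t\,(nt)^{1/10}}\Bigr).
\]
\end{proposition}

No power of $1/\eta$ appears in these bounds. The proof takes three lemmas. The first is where it matters that the strategy sets lie in hyperplanes.

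\begin{lemma}\label{lem:trade}
If $(x,y)$ is the saddle point for $N$, then for every $s\in\R$ it is also the saddle point for
\[
N'=N+s\bigl(e_je_i^\top-y_j\,\beta e_i^\top-x_i\,e_j\alpha^\top\bigr),
\]
and $w(N')=w(N)-s\,x_iy_j$.
\end{lemma}

\begin{proof}
We have $N'^\top y=N^\top y-sx_iy_j\alpha$ and $N'x=Nx-sx_iy_j\beta$. As $\ip\alpha{x'-x}=\ip\beta{y'-y}=0$, the conditions \eqref{eq:VI} are unchanged. Evaluating the payoff at $(x,y)$ gives $w(N')$.
\end{proof}

Next we bound the derivatives of the saddle point on average. Gaussian integration by parts reads
\begin{equation}\label{eq:ibp}
\E_\lambda[F_h]=\E_\lambda[(h-\chi\xi)F],\qquad \E_\lambda[F_k]=\E_\lambda[(k+\chi\zeta)F].
\end{equation}
Let $F,\tilde F$ be bounded Lipschitz functions of $(h,k)$, and let $\Omega$ be locally Lipschitz, with $\Omega$ and its gradient decaying rapidly. Then
\begin{equation}\label{eq:null}
\iint\Omega\,(F_h\tilde F_k-F_k\tilde F_h)\,dh\,dk=\iint F\,(\Omega_k\tilde F_h-\Omega_h\tilde F_k)\,dh\,dk.
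\end{equation}
For smooth $\tilde F$ this is integration by parts, and the general case follows by mollifying $\tilde F$.

\begin{lemma}\label{lem:moments}
For real $\lambda$,
\[
\sum_{i,j}\E_\lambda\bigl[|\xi\zeta|(XY)^{1/5}(X^2Y^2+\cD)\bigr]\prec n^2\,\E_\lambda[1],\qquad
\sum_i\E_\lambda\bigl[|\xi|\xi_h\bigr]+\sum_j\E_\lambda\bigl[|\zeta|\zeta_k\bigr]\prec n\,\E_\lambda[1].
\]
\end{lemma}

\begin{proof}
Normalize $\E_\lambda$ to be a probability. Let $q=17/5$ and $\Xi(\bh)=1+n^{-1}\sum_i|h_i|^q$. By \eqref{eq:lq}, $\sum_iX^q\prec n\,\Xi(\bh)$ and $\sum_jY^q\prec n\,\Xi(\bk)$ pointwise. Apply \eqref{eq:ibp} to $F=\Xi(\bk)\,h|h|^{q-2}$ and use Young's inequality:
\[
\E_\lambda\bigl[\Xi(\bk)|h|^q\bigr]\lesssim\E_\lambda\bigl[\Xi(\bk)(1+|\xi|^q)\bigr].
\]
Summing over $i$ gives $\E_\lambda[\Xi(\bh)\Xi(\bk)]\prec\E_\lambda[\Xi(\bk)]$. The same argument in $k$, with weight $1$, gives $\E_\lambda[\Xi(\bk)]\prec1$. Hence
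\begin{equation}\label{eq:m1}
\E_\lambda[\Xi(\bh)\Xi(\bk)]\prec1,\qquad\sum_{i,j}\E_\lambda[X^qY^q]\prec n^2.
\end{equation}
Let $u(s)=(1+|s|)^{1/5}$ and $\psi(s)=\int_0^s(1+|r|)^{6/5}dr$. By \eqref{eq:ibp} and \eqref{eq:m1},
\begin{equation}\label{eq:m2}
\sum_j\E_\lambda\bigl[\Xi(\bh)\,u(k)\,\psi'(\zeta)\zeta_k\bigr]\lesssim\sum_j\E_\lambda\bigl[\Xi(\bh)Y^q\bigr]\prec n.
\end{equation}
As $\zeta_k\ge0$, this bound and its counterpart for the other player prove the second assertion.

Put $\Upsilon=u(h)u(k)\psi'(\xi)\psi'(\zeta)$, so that $|\xi\zeta|(XY)^{1/5}\le\Upsilon\le(XY)^{7/5}$. It remains to bound the finite number $I=\sum_{i,j}\E_\lambda[\Upsilon\cD]$. Use \eqref{eq:null} with $F=\psi(\xi)$, $\tilde F=\psi(\zeta)$ and $\Omega=u(h)u(k)e^{\lambda w-(h^2+k^2)/2}$. Here $|\Omega_h|\le X\Omega$, $|\Omega_k|\le Y\Omega$, $|\psi(\xi)|\le X\psi'(\xi)$ and $|\zeta_h|\le\sqrt{\cD}$. Thus
\[
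I\le\sum_{i,j}\E_\lambda\bigl[\Upsilon XY\sqrt{\cD}\bigr]+\sum_{i,j}\E_\lambda\bigl[X^q\,u(k)\psi'(\zeta)\zeta_k\bigr].
\]
The first sum is at most $\frac12I+\frac12\sum_{i,j}\E_\lambda[X^qY^q]$. In the second, sum over $i$ first and apply \eqref{eq:m2}. We obtain $I\prec n^2$.
\end{proof}

Fix $(i,j)$. Let $\E^s_\lambda$ denote $\E_\lambda$ when the summand $\sqrt{1-t}\,a_{ji}$ in \eqref{eq:Nt} is replaced by the constant $s\sqrt{nt}$. Define
\[
\Gamma(s)=\E^s_\lambda[\xi\zeta],\qquad \rho(s)=\E^s_{\operatorname{Re}\lambda}\bigl[|\xi\zeta|(XY)^{1/5}(X^2Y^2+\cD)\bigr].
\]
The remainders below involve $\rho$ only at the two endpoints. This is what lets us treat discrete laws, for which intermediate values of an entry never occur.

\begin{lemma}\label{lem:taylor}
The function $\Gamma$ is smooth, and
\begin{equation}\label{eq:derivs}
\Gamma'(s)=\E^s_\lambda\bigl[\xi\zeta(U+2\xi_k)\bigr],\qquad\Gamma''(s)=\E^s_\lambda\bigl[\xi\zeta(U^2-W+4\xi_kU+2\cD)\bigr].
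\end{equation}
For all $s,\varepsilon\in\R$,
\[
\bigl|\Gamma(s+\varepsilon)-\Gamma(s)-\varepsilon\Gamma'(s)-\tfrac12\varepsilon^2\Gamma''(s)\bigr|+\varepsilon^2\bigl|\Gamma''(s+\varepsilon)-\Gamma''(s)\bigr|\lesssim|\varepsilon|^{11/5}\bigl(\rho(s)+\rho(s+\varepsilon)\bigr).
\]
\end{lemma}

\begin{proof}
Condition on everything except $(h,k)$. With $\xi,\zeta$ computed at the parameter $s$, let
\[
\Psi_r(h,k)=(h-r\zeta,\ k+r\xi).
\]
By Lemma \ref{lem:trade}, the saddle point at $(s+r,\Psi_r(h,k))$ equals the one at $(s,h,k)$, and $\lambda w$ changes by $-r\chi\xi\zeta$. Consequently these maps compose additively in $r$. In particular, $\Psi_r$ is inverted by the map $\Psi_{-r}$ based at $s+r$, so it is a bi-Lipschitz bijection of $\R^2$. By \eqref{eq:signs}, its Jacobian is $1+2r\xi_k+r^2\cD\ge0$. Changing variables in the Gaussian integral gives the exact formula
\begin{equation}\label{eq:cov}
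\Gamma(s+r)=\E^s_\lambda\Bigl[\xi\zeta\,e^{rU-r^2W/2}\,(1+2r\xi_k+r^2\cD)\Bigr].
\end{equation}
For fixed $n$, the functions $\xi,\zeta$ and their derivatives are bounded. So we may differentiate under the expectation, which proves \eqref{eq:derivs}.

Let $\varepsilon\ne0$ and $V=|U|+\sqrt W\le XY$. Split \eqref{eq:cov} as $\Gamma_{\rm in}(r)+\Gamma_{\rm out}(r)$, according to whether $|\varepsilon|V\le1$ or not. On the first event, and for $|r|\le|\varepsilon|$, the third derivative of $e^{rU-r^2W/2}(1+2r\xi_k+r^2\cD)$ in $r$ is $O(V(V^2+\cD))$. There we also have $V\le|\varepsilon|^{-4/5}V^{1/5}$. Thus $|\Gamma_{\rm in}'''(r)|\lesssim|\varepsilon|^{-4/5}\rho(s)$, and Taylor's formula gives the required bound for $\Gamma_{\rm in}$.

On the second event $|\varepsilon|V>1$. Since $|\xi_k|\le\sqrt\cD$, it follows that
\begin{equation}\label{eq:out}
|\varepsilon|^l\,\bigl|\Gamma_{\rm out}^{(l)}(0)\bigr|\lesssim|\varepsilon|^{11/5}\rho(s),\qquad l=0,1,2.
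\end{equation}
By the composition property, $\Gamma_{\rm out}(\varepsilon+r)$ is given by \eqref{eq:cov} based at $s+\varepsilon$ and restricted to the image of the second event under $\Psi_\varepsilon$. This map preserves $W$ and replaces $U$ by $U-\varepsilon W$. If $|\varepsilon|V>1$, then either $|\varepsilon|\sqrt W>1/2$, or else $|\varepsilon(U-\varepsilon W)|>1/2-1/4$. So $|\varepsilon|V>1/4$ on the image. Therefore \eqref{eq:out} also holds at $r=\varepsilon$, with $\rho(s+\varepsilon)$ in place of $\rho(s)$. These bounds cover all the terms involving $\Gamma_{\rm out}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ode}]
The bound on $\cE$ follows from Lemma \ref{lem:moments}. Let $\theta=\sqrt{(1-t)/(nt)}$, and let $a,a'$ be independent copies of an entry. Differentiate $\varphi$ using $\nabla w=yx^\top$, and integrate by parts in each entry of $G$. Passing from $A_t$ to $N_t$ preserves the saddle point and contributes the factor $e^{\lambda^2t/2}$. We get
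\begin{equation}\label{eq:phi}
e^{\lambda^2t/2}\varphi'(t)=\frac{\lambda}{2n\sqrt{1-t}}\sum_{i,j}\E\bigl[\theta\,\Gamma'(\theta a)-a\,\Gamma(\theta a)\bigr].
\end{equation}
Expand $\Gamma(\theta a)$ around $\theta a'$ by Lemma \ref{lem:taylor}. Given $a'$, the variables $a$, $a(a-a')$ and $a(a-a')^2$ have means $0$, $1$ and $\gamma-2a'$. Since the entries are $O_\prec(1)$,
\[
\E[a\,\Gamma(\theta a)]=\theta\,\E\,\Gamma'(\theta a')+\tfrac12\theta^2\,\E\bigl[(\gamma-2a')\Gamma''(\theta a')\bigr]+O_\prec\bigl(\theta^{11/5}\,\E\rho(\theta a)\bigr).
\]
The term $\theta^2\E[a'\Gamma''(\theta a')]=\theta^2\E[a'(\Gamma''(\theta a')-\Gamma''(\theta a))]$ is absorbed in the error, by the same lemma. Insert this into \eqref{eq:phi}. Then use \eqref{eq:derivs} for the main term and Lemma \ref{lem:moments} for the sum of the errors.
\end{proof}

\section{The third moment shifts the value}\label{sec:proof}

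We apply Proposition \ref{prop:ode} twice. Real values of $\lambda$ show that the restriction to $S',T'$ is harmless, and imaginary values give the limit law.

\subsection{The restriction does not change the value}

\begin{lemma}\label{lem:mgf}
For non-empty compact convex $\cS\subseteq S'$, $\cT\subseteq T'$ and real $\lambda$ with $|\lambda|\le\sqrt n$,
\[
\log\E\,e^{\lambda\val(A;\cS,\cT)}\le\lambda\,\E\val(G;\cS,\cT)+O(\lambda^2\Lambda^4)+O_\prec(|\lambda|).
\]
\end{lemma}

\begin{proof}
Proposition \ref{prop:ode} gives $(\log\varphi)'(t)\prec|\lambda|/t$ for $t\ge1/n$. Since $\|A\|\prec n$ always, we also have $w(A_{1/n})-w(A)\prec1+\|G\|/\sqrt n$. The variable $\|G\|/\sqrt n$ is independent of $A$, has bounded mean, and is $n^{-1/2}$-Lipschitz in $G$. So $\log\varphi(1/n)-\log\varphi(0)\prec|\lambda|$, and altogether $\log\varphi(1)-\log\varphi(0)\prec|\lambda|$. Finally, $\val(G;\cS,\cT)$ is $O(\Lambda^2)$-Lipschitz in $G$, and Gaussian concentration bounds $\varphi(1)$.
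\end{proof}

\begin{lemma}\label{lem:inactive}
W.o.p.\ $\val(A;S,T)=v'(A)$.
\end{lemma}

\begin{proof}
Let $(x,y)$ be an equilibrium for $A$ on $S'\times T'$. We show that w.o.p.\ no constraint in \eqref{eq:Sprime} with $J\ne\emptyset$ is tight at $x$. Then $x$ is a local, hence global, maximizer of $\ip y{A\,\cdot}$ on $S$. The same holds for $y$ after exchanging the players, and the lemma follows.

Proposition \ref{prop:stat} with $t=0$ gives $|x|\le2/\kappa_C$ w.o.p. By Cauchy--Schwarz, a tight constraint with $|J|=r$ then has $d_r\le2/\kappa_C$. For such $r$,
\begin{equation}\label{eq:r}
(n/r)^{1/14}=(\Lambda/d_r)^{1/3}\gtrsim\log^2n,\qquad \sqrt n\,d_r^2=\Lambda^2\sqrt r\,(n/r)^{1/14}\ge n^{1/14}.
\end{equation}
Fix such a set $J$ and signs $(s_i)_{i\in J}$. Suppose that the convex set
\[
\cS=\Bigl\{x'\in S':\sum_{i\in J}s_ix_i'=\sqrt r\,d_r\Bigr\}
\]
is non-empty. W.o.p.\ the point $\bar x$ of Lemma \ref{lem:key} satisfies the halved constraints, so its distance from $\cS$ is at least $d_r/2$. Proposition \ref{prop:gordon}, \eqref{eq:key} and \eqref{eq:r} give $\val(G;\cS,T')\le-c\sqrt n\,d_r^2$ w.o.p. By Gaussian concentration, the same bound holds for the mean, with a smaller $c$. Lemma \ref{lem:mgf} with $\lambda=\sqrt r/\Lambda^2$, Markov's inequality and \eqref{eq:r} now give
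\[
\Prob\bigl(\val(A;\cS,T')\ge-n^{1/20}\bigr)\le\exp\bigl(-c\,r\,(n/r)^{1/14}\bigr)\le\exp(-c'r\log^2n).
\]
For each $r$ there are at most $(2m)^r$ sets $\cS$. So w.o.p.\ all of them have value below $-n^{1/20}$. On the other hand, $\E v'(G)\prec1$ by Proposition \ref{prop:gauss} and concentration, and Lemma \ref{lem:mgf} with $\lambda=-1$ gives $v'(A)\ge-n^{1/20}$ w.o.p. Hence $x$ lies in none of these sets.
\end{proof}

\subsection{Computation of the bias}

From now on $\cS=S'$, $\cT=T'$ and $\lambda=\ii\omega\kappa_C\kappa_K$ for a fixed real $\omega$, on which constants may depend. Then $|e^{\lambda w}|=1$ and $|\chi|\lesssim n^{-1/2}$. The saddle point defining $w(N_t)$ satisfies the hypothesis of Proposition \ref{prop:stat}, and we write $Z_{pq},Z'_{pq}$ for its empirical moments.

\begin{lemma}\label{lem:mainterm}
Uniformly in $t\in(0,1)$, we have $\displaystyle\cE=\frac{6tB}{\kappa_C\kappa_K}\,\E_\lambda[1]+O_\prec(n^{-c_0})$.
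\end{lemma}

\begin{proof}
Write $F\equiv\tilde F$ if $n^{-2}\sum_{i,j}\E_\lambda[F-\tilde F]\prec n^{-1/2}$. Every term with a factor $\chi$ in the computation below is at most a constant times
\[
|\chi|\Bigl(|\xi\zeta|(X^2Y^2+\cD)+|\xi|^3|\zeta|\zeta_k\Bigr).
\]
By Lemma \ref{lem:moments} and \eqref{eq:lq}, such terms may be dropped. Put
\[
F_1=hk\,\xi^2\zeta^2,\qquad F_2=h\,\xi^2(\zeta^2)_k,\qquad F_3=k\,\zeta^2(\xi^2)_h.
\]
By \eqref{eq:ibp}, $h\zeta^2(\xi^2)_k\equiv F_1-F_2$ and $k\xi^2(\zeta^2)_h\equiv F_1-F_3$. Using $\xi_k=-\zeta_h$ in the second line below, and \eqref{eq:null} for the functions $\xi^2,\zeta^2$ in the third, we find
\begin{align*}
\xi\zeta(U^2-W)&\equiv(h^2-1)\xi\zeta^3+(k^2-1)\xi^3\zeta-2F_1,\\
4\xi\zeta\,\xi_kU&\equiv2h\zeta^2(\xi^2)_k+2k\xi^2(\zeta^2)_h\equiv4F_1-2F_2-2F_3,\\
2\xi\zeta\,\cD&\equiv\tfrac12\bigl(F_2-k\xi^2(\zeta^2)_h\bigr)\equiv\tfrac12(F_2+F_3-F_1).
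\end{align*}
Each term on the right is a function of $i$ times a function of $j$, so the double sums factorize. With $\Theta=n^{-1}\sum_i(\xi^2)_h$ and $\Theta'=n^{-1}\sum_j(\zeta^2)_k$,
\[
\cE=\E_\lambda\Bigl[Z_{12}Z'_{30}+Z_{30}Z'_{12}+\tfrac32\bigl(Z_{21}Z'_{21}-Z_{21}\Theta'-\Theta Z'_{21}\bigr)\Bigr]+O_\prec(n^{-1/2}).
\]
Lemma \ref{lem:moments} gives $\E|\Theta|+\E|\Theta'|\prec1$. By Proposition \ref{prop:stat}, we may therefore replace each $Z_{pq},Z'_{pq}$ by $\bar Z_{pq},\bar Z'_{pq}$ at a cost $O_\prec(n^{-c_0})$. The exceptional event is negligible, because its probability is smaller than every power of $1/n$, while $|\Theta|,|\Theta'|\le n^{O(1)}$ by \eqref{eq:mono} and the other factors have moments $n^{O(1)}$. After this replacement, \eqref{eq:ibp} gives $\E_\lambda[\Theta]=\E_\lambda[Z_{21}]+O_\prec(n^{-1/2})$, and likewise for $\Theta'$. Hence
\[
\cE=\Bigl(\bar Z_{12}\bar Z'_{30}+\bar Z_{30}\bar Z'_{12}-\tfrac32\bar Z_{21}\bar Z'_{21}\Bigr)\E_\lambda[1]+O_\prec(n^{-c_0}).
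\]
The three products equal $t/(\kappa_C\kappa_K)$ times
\[
\frac{R_CP_K}{\delta_C^{1/2}\delta_K^{3/2}},\qquad\frac{P_CR_K}{\delta_C^{3/2}\delta_K^{1/2}},\qquad\frac{Q_CQ_K}{\delta_C\delta_K},
\]
respectively. As $\delta_C/\delta_K=1+O(n^{-1/2})$, the claim follows from \eqref{eq:B}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $t_0=n^{-1+c_0}$. For $t\ge t_0$, Proposition \ref{prop:ode} and Lemma \ref{lem:mainterm} give
\[
\varphi'(t)=-\tfrac32\,\ii\omega\gamma B\sqrt{1-t}\;\varphi(t)+O_\prec\bigl(t^{-1}n^{-c_0/10}\bigr).
\]
Thus $\varphi(t)\exp(-\ii\omega\gamma B(1-t)^{3/2})$ varies by $o(1)$ on $[t_0,1]$, and
\begin{equation}\label{eq:large}
\varphi(t_0)=e^{\ii\omega\gamma B}\varphi(1)+o(1).
\end{equation}

For $t\le t_0$ we bound the two parts of \eqref{eq:phi} separately. The terms $a\Gamma(\theta a)$ contribute $O(\E|\ip y{Ax}|)\prec\sqrt n$. For the others, write $2\xi\zeta\xi_k=\zeta(\xi^2)_k$ in \eqref{eq:derivs} and apply \eqref{eq:ibp}. This gives $\E\,\Gamma'(\theta a)=\E_\lambda[h\xi\zeta^2-\xi^2\zeta_k]$. Since $\zeta_k\ge0$ and $\E\,\zeta_k=\E\,k\zeta$, Proposition \ref{prop:stat} yields
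\[
\frac1{n^2}\sum_{i,j}\E\,\Gamma'(\theta a)\prec\E|Z_{11}|+\E|Z'_{11}|\lesssim\sqrt t+n^{-c_0}.
\]
Hence $\varphi'(t)\prec\sqrt n\,(1+n^{-c_0}t^{-1/2})$. Integrating, $\varphi(t_0)-\varphi(0)\prec n^{-c_0/2}$.

By Lemma \ref{lem:inactive}, $\E\,e^{\ii\omega\kappa_C\kappa_Kv}=\varphi(0)+o(1)$. Combining this with \eqref{eq:large} and Proposition \ref{prop:gauss}, we obtain
\[
\E\,e^{\ii\omega\kappa_C\kappa_Kv}=e^{\ii\omega\mu-\omega^2\sigma^2/2}+o(1)\qquad\text{for every }\omega\in\R.
\]
The numbers $\mu$, $\sigma$ and $1/\sigma$ are bounded. Along every subsequence on which they converge, L\'evy's continuity theorem gives a non-degenerate normal limit, so the distribution functions converge uniformly. This proves the theorem.
\end{proof}

\section{Applications and Examples}

Conditions (R3) and (R4) hold whenever $C$ and $K$ are Cartesian powers of fixed cones, in comparable dimensions, and $\alpha,\beta$ repeat a fixed normal in each block. Indeed, $z_C$ and $z_K$ then repeat fixed non-zero vectors of these cones. Below we put $\phi_0=(2\pi)^{-1/2}$.

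\subsection{Matrix games}

\begin{corollary}\label{cor:matrix}
Consider a matrix game in which the maximizer has $m$ pure strategies and the minimizer has $n$, where $(m-n)/\sqrt n\to\vartheta\in\R$. Let the payoffs be i.i.d.\ with a fixed law of mean $\bar a$, standard deviation $s>0$, skewness $\gamma$, and all moments finite. Then its value $v_{m,n}$ satisfies
\[
\frac{n(v_{m,n}-\bar a)}s\Rightarrow\mathcal N\Bigl(\frac{\pi\vartheta}{2\sqrt2}-\frac{2\gamma}3,\ \frac{\pi^2}4\Bigr),\qquad
\Prob(v_{m,n}>\bar a)\to\Phi\Bigl(\frac\vartheta{\sqrt2}-\frac{4\gamma}{3\pi}\Bigr).
\]
\end{corollary}

\begin{proof}
Take $C=\R^m_+$ and $K=\R^n_+$, with $\alpha,\beta$ proportional to the all-ones vectors, and standardize the payoffs. Then $v=\sqrt{mn}\,(v_{m,n}-\bar a)/s$. The projection takes positive parts, so
\[
\delta_C=m/2,\qquad\tau_C^2=m/4,\qquad\kappa_C^2=1/\pi,\qquad P_C=Q_C=2m\phi_0,\qquad R_C=m\phi_0.
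\]
Thus $B=-2/(3\pi)$, $\sigma^2=1/4$ and $\sqrt{\delta_C}-\sqrt{\delta_K}\to\vartheta/(2\sqrt2)$.
\end{proof}

The case $m=n$ is \eqref{eq:matrix}. For $\gamma=0$, the second limit agrees with the normal approximation to Cover's binomial formula \cite{Cover}.

\subsection{Win--lose games}

Suppose that the maximizer wins each cell of an $n\times n$ table independently with a fixed probability $p\in(0,1)$. Then $s^2=p(1-p)$ and $s\gamma=1-2p$. The winning probability $v_{n,n}$ under optimal play therefore satisfies
\[
n(v_{n,n}-p)\Rightarrow\mathcal N\Bigl(\frac23(2p-1),\ \frac{\pi^2}4\,p(1-p)\Bigr).
\]
So the limit law favours the player who wins more cells, beyond the advantage of playing uniformly.

\subsection{Second-order cone and block semidefinite games}

Let $C=K$ be the $r$-th power of the Lorentz cone $\{x\in\R^3:x_1\ge(x_2^2+x_3^2)^{1/2}\}$, with normals along the axes. Up to a linear change of coordinates, the strategies are block-diagonal density matrices with real $2\times2$ blocks. Only the axial coordinates contribute to $P_C,Q_C,R_C$, by sign symmetry. In one block, the axial coordinate of the projection is $\frac12[(g_1+u)_++(g_1-u)_+]$, where $u=(g_2^2+g_3^2)^{1/2}$. Integration in spherical coordinates gives
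\[
P_C=r\phi_0\Bigl(2+\frac{3\pi}8\Bigr),\quad Q_C=r\phi_0\Bigl(\frac32+\frac\pi4\Bigr),\quad R_C=\frac{r\phi_0}2,\quad\delta_C=\frac{3r}2,\quad\tau_C^2=r\Bigl(\frac94-\sqrt2\Bigr).
\]
Hence $B=-(44+24\pi+3\pi^2)/(864\pi)$ and $\sigma^2=(9-4\sqrt2)/12$. Under (R1), the second-order cone program $(P)$ is strictly feasible for all $b$ with limiting probability $\Phi(\gamma B/\sigma)\approx\Phi(-0.104\,\gamma)$.

\section{Future directions}

Three restrictions of Theorem \ref{th:main} remain. First, (R2) confines it to the critical window. The expansion of Section \ref{sec:trade} does not use the closeness of $\delta_C$ and $\delta_K$, so unbalanced games would mainly require a new version of Section \ref{sec:gauss}.

Second, (R4) fails for a single large semidefinite block in its standard coordinates, because the mean projection is concentrated on the diagonal. General quantum games with non-Gaussian payoffs are therefore not covered.

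Third, the proof uses high moments of the entries, although the answer involves only three. \emph{Does \eqref{eq:matrix} hold for every standardized law with a finite third absolute moment?}

\begin{thebibliography}{99}\small
\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference} 3 (2014), 224--294.
\bibitem{Cha} S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.
\bibitem{CM} R. Cosson and L. Massouli\'e. The value of random zero-sum games. arXiv:2601.07759, 2026.
\bibitem{Cover} T. M. Cover. The probability that a random game is unfair. \emph{Ann. Math. Statist.} 37 (1966), 1796--1799.
\bibitem{Dimou} N. Dimou. On the equivalence of zero-sum games and conic programs. arXiv preprint, 2023.
\bibitem{DT} D. Donoho and J. Tanner. Observed universality of phase transitions in high-dimensional geometry, with implications for modern data analysis and signal processing. \emph{Phil. Trans. R. Soc. A} 367 (2009), 4273--4293.
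\bibitem{FM} W. G. Faris and R. S. Maier. The value of a random game: the advantage of rationality. \emph{Complex Systems} 1 (1987), 235--244.
\bibitem{GNP} L. Goldstein, I. Nourdin and G. Peccati. Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. \emph{Ann. Appl. Probab.} 27 (2017), 1--47.
\bibitem{Gor} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, Springer, 1988, 84--106.
\bibitem{HR} Q. Han and H. Ren. Gaussian random projections of convex cones: approximate kinematic formulae and applications. arXiv:2212.05545, 2022.
\bibitem{HS} Q. Han and Y. Shen. Universality of regularized regression estimators in high dimensions. \emph{Ann. Statist.} 51 (2023), 1799--1823.
\bibitem{Jon} J. Jonasson. On the optimal strategy in a random game. \emph{Electron. Commun. Probab.} 9 (2004), 132--139.
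\bibitem{LP} A. Lytova and L. Pastur. Central limit theorem for linear eigenvalue statistics of random matrices with independent entries. \emph{Ann. Probab.} 37 (2009), 1778--1840.
\bibitem{MT} M. B. McCoy and J. A. Tropp. From Steiner formulas for cones to concentration of intrinsic volumes. \emph{Discrete Comput. Geom.} 51 (2014), 926--963.
\bibitem{vN} J. von Neumann. Zur Theorie der Gesellschaftsspiele. \emph{Math. Ann.} 100 (1928), 295--320.
\bibitem{OT} S. Oymak and J. A. Tropp. Universality laws for randomized dimension reduction, with applications. \emph{Inf. Inference} 7 (2018), 337--446.
\bibitem{TOH} C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. In \emph{Proc. 28th Conference on Learning Theory}, PMLR 40 (2015), 1683--1709.
\bibitem{Zhou} H. Zhou. Equilibrium fluctuations and exact ties in random matrix games. arXiv:2611.38719, 2026.
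\end{thebibliography}

\end{document}
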